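\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\Dell}{\mathcal D_{\mathrm{ell}}}
\newcommand{\Hol}{\mathrm{Hol}}
\newcommand{\el}{\operatorname{ell}}
\newcommand{\amin}{a_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Exponential Sampling Rates of Self-Corrected Deep Operator Networks\\ for Elliptic Partial Differential Equations}
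\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficient-to-solution maps of elliptic PDEs with analytic data on the $d$-dimensional torus can be approximated by deep operator networks (ONets) of size polylogarithmic in the accuracy. We prove that polylogarithmically many random examples suffice to obtain such a network. Draw $m$ coefficients with independent, uniformly distributed Fourier modes of suitable exponentially decaying amplitudes, conditioned on ellipticity. Fit a ReLU ONet of prescribed size and depth, with otherwise free weights, to exponentially accurate solutions by least squares. With high probability, every near-minimizer, followed by an explicit correction layer that uses neither the PDE nor further solutions, has $H^1$ error $\mathcal O(\exp(-cm^{1/(3d+5)}))$ uniformly over the coefficient set.

This is a case of a general principle for holomorphic operators on affinely parametrized inputs with $\ell^p$-summable amplitudes, $p<1$, sampled from a regular product measure. If networks of size $M$ and depth $\ell$ approximate the operator uniformly to accuracy $\eps$, then training and correction achieve uniform accuracy $\mathcal O(\eps^\theta)$, for any $\theta<1-p$, once $m/\log m\gtrsim M\ell|\log\eps|$. For diffusion problems, the square activation and conditioned Gaussian inputs of random amplitude, we obtain exponential convergence without correction. For a family of reaction-diffusion operators in dimension $d\ge2$, we show that methods which form fixed linear combinations of the training solutions cannot do better than $\exp(-C\log^3m)$. We bound the number of examples, not the cost of minimizing the loss.
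\end{abstract}

\noindent\textbf{Key words.} Operator networks, sample complexity, exponential convergence, self-correction, elliptic PDEs

\noindent\textbf{AMS subject classifications.} 35J15, 41A25, 65N15, 68Q32, 68T07

\section{Introduction}\label{sec:intro}
An operator network is usually obtained by fitting it to pairs of PDE data and solutions. Each pair costs a numerical solve or an experiment, so the number of pairs is a basic measure of efficiency. Marcati and Schwab \cite{MS} proved that, for elliptic PDEs with analytic and periodic data, there are ReLU operator networks (ONets) whose worst-case error decays exponentially in a power of their size. They assemble the weights from the equation, and they mention learning algorithms as a possible alternative. In the present paper, we prove convergence of the same type, in the same norm, \emph{with respect to the number of random training examples}. The network is fitted by least squares and then passed through a fixed correction layer. Neither step has access to the equation.

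\subsection{Existing Results}
The branch and trunk architecture goes back to \cite{CC,Lu}. Exponential expression rates were shown in \cite{MS} on the torus and in \cite{MS2} in polytopes. For algebraic expression rates of holomorphic maps of infinitely many parameters, see \cite{SZ}. These are existence results.

For networks in which all weights are trained, the generalization bounds in \cite{LMK,RWZ} control the mean-square error, at rates no better than the Monte Carlo rate $m^{-1/2}$. Adcock, Dexter and Moraga \cite{ADM} obtain faster algebraic rates for holomorphic operators, using hidden layers designed to emulate polynomials. For fully connected networks they prove that good minimizers of the loss exist. The survey \cite[Section 4]{BFN} asks whether empirical risk minimization over fully trainable networks can beat the Monte Carlo rate in the absence of noise. For recent work on minimax rates and on kernel methods for holomorphic operators, see \cite{HWZ,AHRS}. Exponential convergence in the number of examples is known for the \emph{linear} map from the source term to the solution \cite{BHT,SO}. The proofs use the low-rank structure of Green's functions.

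An expression rate alone does not imply a comparable sampling rate. This is the theory-to-practice gap of Grohs and Voigtlaender \cite{GV}, which was extended to operators in \cite{GLT}. For classes defined by an algebraic expression rate, however high, no algorithm converges in $L^q$ at an order better than $1/q$.

\subsection{Contributions}
We show that this gap nearly closes when the target operator is holomorphic. The results are as follows.
\begin{enumerate}
\item \emph{Expression rates imply sampling rates} (Theorem \ref{th:main}). Let the inputs be affinely parametrized with $\ell^p$-summable amplitudes, $p<1$, and sampled as in Section \ref{sec:abstract}. Suppose that a holomorphic operator can be approximated uniformly to accuracy $\eps$ by networks of size $M$ and depth $\ell$. Then, with high probability, every such network that fits about $M\ell|\log\eps|$ random examples to accuracy $\mathcal O(\eps)$ has uniform error $\mathcal O(\eps^\theta)$ after correction, for any $\theta<1-p$. The weights need not be bounded. A loss of order $p$ in the exponent is unavoidable when the labels carry errors of size $\eps$ (Proposition \ref{prop:sharp}).
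\item \emph{Exponential convergence} (Theorem \ref{th:exp}). For diffusion, reaction-diffusion and linear elastostatics with analytic, periodic, uniformly elliptic coefficients and exponentially accurate labels, the corrected ReLU networks have uniform error $\mathcal O(\exp(-cm^{1/(3d+5)}))$.
\item \emph{Plain least squares} (Theorem \ref{th:sqexp}). For the diffusion problem, fully connected networks with activation $x^2$ converge exponentially with no correction and no regularization. Here the inputs are Gaussian fields of random amplitude, conditioned on admissibility. For this activation and input law, this answers the question of \cite{BFN} affirmatively.
\item \emph{Separation from linear methods} (Theorem \ref{th:linear}). Consider reaction-diffusion operators with an unknown analytic background coefficient, in dimension $d\ge2$. Any method that predicts a fixed linear combination of the training solutions needs $\exp(c|\log\eps|^{1/3})$ examples for uniform accuracy $\eps$. Corrected networks need $\mathcal O(|\log\eps|^{3d+5})$.
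\end{enumerate}

The proof has two steps. Vapnik--Chervonenkis theory shows that a network which fits the data is very accurate outside a set of inputs of small probability. That probability decays only like $1/m$, so it cannot be absorbed into an exponential error bound. The correction layer avoids the exceptional set. It evaluates the network on analytic curves leading from typical inputs to the given input, extrapolates along each curve, and takes a median.

This is the idea of self-correction from complexity theory \cite{Lip,BLR,GLRSW}. It was used for Gaussian inputs in \cite{AA}, with straight lines as curves. Lines do not suffice here. With $n$ parameters, a line from a random input to a prescribed one stays typical only on an initial segment that shrinks like a power of $n$. Extrapolation of degree proportional to $|\log\eps|$ then loses more than a factor $1/\eps$. The new ingredient is a curve that moves each mode at its own speed (Lemma \ref{lem:curve}). It makes the loss independent of the number of parameters.

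\subsection{Structure of this paper}
Section \ref{sec:problem} describes the inputs, their distribution and the target operators. Section \ref{sec:onets} introduces the networks and the training problem. The curves are constructed in Section \ref{sec:curves}, and the main results are proved in Section \ref{sec:rates}. Section \ref{sec:square} treats the square activation, and Section \ref{sec:lower} contains the lower bounds. We conclude in Section \ref{sec:conc}. Two auxiliary lemmas are proved in the appendices.

\subsection{Notation}
Let $Q=(0,1)^d$ and $\Omega=(\R/\Z)^d$. As in \cite{MS}, $\Hol(\Omega;A)$ consists of the periodic, real analytic functions $v$ with $\|v\|_{W^{k,\infty}(Q)}\le A^{k+1}k!$ for all $k\ge0$. For vector-valued functions the condition is imposed on each component. The complexification of a real Banach space $X$ is $X_\C$. Throughout, $m\ge2$ is the number of examples, $\eps\in(0,1/e]$ is an accuracy, and
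\[ L=|\log\eps|. \]
The letters $c,C$ denote positive constants that may change between occurrences. They do not depend on $m$, $\eps$, the failure probability or the networks.

\section{Problem formulation}\label{sec:problem}
\subsection{Holomorphic operators with random inputs}\label{sec:abstract}
Let $X$ be a real Banach space and $Y$ a separable real Hilbert space. Let $\psi_j\in X$, $j\ge1$, have summable norms $b_j=\|\psi_j\|>0$, and set
\[ K=\Big\{\sum_{j\ge1}y_j\psi_j:\ |y_j|\le1\Big\}. \]
We assume that each $a\in K$ has a unique sequence of coordinates $y_j(a)\in[-1,1]$. Let $\nu$ be a probability measure on $K$ under which the coordinates are independent, with positive densities $f_j$ on $[-1,1]$. We assume that $\log f_j$ is Lipschitz with constant $\lambda_j$ and that
\begin{equation}\label{eq:sum}
\sum_{j\ge1}(1+\lambda_j)b_j^p<\infty\qquad\text{for some }p\in(0,1).
\end{equation}
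Uniformly distributed coordinates have $\lambda_j=0$. Truncated Gaussian coordinates are also covered.

Fix a nonempty set $\cD\subset K$, on which the error will be measured, and a radius $\rho>0$. The training inputs $a_1,\dots,a_m$ are independent with law
\[ \mu=\nu(\,\cdot\mid\cT),\qquad\text{where }\cT\text{ is Borel and }\{a\in K:\operatorname{dist}(a,\cD)<\rho\}\subset\cT\subset K. \]
Since $\nu$ has full support in $K$, we have $\nu(\cT)>0$.

Fix $C_S>0$. We denote by $\cH$ the class of Borel maps $S:\cT\to Y$ with the following property. For each $a\in\cD$ there is a holomorphic map from the ball $\{z\in X_\C:\|z-a\|<\rho\}$ to $Y_\C$ that is bounded by $C_S$ and agrees with $S$ at the points of $K$ in this ball.

\subsection{Elliptic problems}\label{sec:elliptic}
We consider the three problems studied in \cite{MS},
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=f,\qquad -\nabla\cdot(\mathbf A\nabla u)+cu=f,\qquad -\operatorname{div}(\mathtt A\,\boldsymbol\epsilon[u])=f\qquad\text{in }\Omega.
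\end{equation}
In the third, $d\in\{2,3\}$ and $\boldsymbol\epsilon[u]$ is the symmetric gradient. The source $f$ is fixed and analytic. In the first and third problems, $f$ and $u$ have mean zero.

In all cases we write $a$ for the coefficient. It takes values in a Euclidean space $V$. This is, respectively, $\R$, the space of pairs of a symmetric matrix and a number, or the space of symmetric linear maps on symmetric matrices. Let $\el(a)$ be the minimum over $x$ of the smallest eigenvalue of $a(x)$. For a pair $(\mathbf A,c)$, we count $c$ among the eigenvalues. Given $A_\cD,\amin>0$, the data set is
\[ \Dell=\{a\in\Hol(\Omega;A_\cD):\el(a)\ge\amin\}, \]
which we assume nonempty. The coefficient-to-solution map is denoted by $S$. We take $X=C(\Omega;V)$, and $Y=H^1(Q)$ or $H^1(Q)^d$.

To obtain the setting of Section \ref{sec:abstract}, let $(\psi_j)$ enumerate, by increasing $|k|$, the nonzero functions
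\begin{equation}\label{eq:cube}
b_0e^{-\beta|k|}\cos(2\pi k\cdot x)\,v,\qquad b_0e^{-\beta|k|}\sin(2\pi k\cdot x)\,v.
\end{equation}
Here $k\in\Z^d$ is taken up to sign, and $v$ runs through an orthonormal basis of $V$. Fourier coefficients of functions in $\Hol(\Omega;A_\cD)$ decay exponentially, uniformly over this set. We may therefore choose $b_0,\beta>0$ with $\Dell\subset K$. Conversely, $K\subset\Hol(\Omega;A')$ for some $A'$. We take uniformly distributed coordinates, so that \eqref{eq:sum} holds for every $p$, and we set
\begin{equation}\label{eq:sets}
\cD=\{a\in K:\el(a)\ge3\amin/4\},\qquad \cT=\{a\in K:\el(a)\ge\amin/2\}.
\end{equation}
Thus $\mu$ is sampled by drawing random Fourier series and rejecting those that are not sufficiently elliptic. The differential operator depends linearly on $a\in X$, and its inverse is bounded uniformly on $\cT$. Hence $S$ is Lipschitz on $\cT$. A Neumann series shows that $S\in\cH$ for small $\rho$ and suitable $C_S$.

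\section{Neural operator networks}\label{sec:onets}
\subsection{Branch and trunk networks}
A neural network $\Phi$ of depth $\ell$ is a sequence of $\ell$ affine maps. Its realization $\mathrm R(\Phi)$ is their composition, with an activation function applied to each component between consecutive maps. Its size is the total number of nonzero weights and biases. We use either $\mathrm{ReLU}(x)=\max(0,x)$ or the square activation $x^2$.

Given a bounded linear encoder $\cE:X\to\R^n$, an operator network is a map
\begin{equation}\label{eq:onet}
N(a)=\sum_i\big[\mathrm R(\Phi)(\cE a)\big]_i\,\varphi_i,\qquad\varphi_i\in Y.
\end{equation}
For a fixed activation, $\cN=\cN(\cE,M,\ell)$ denotes the set of all such maps whose branch network $\Phi$ has size at most $M$ and depth at most $\ell$. We always assume $M\ge\max(2,n,\ell)$. The positions and magnitudes of the weights are free. The trunk functions $\varphi_i$ are arbitrary, so they may be the outputs of a trained trunk network of any size.

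We use the following expression rate.

\begin{theorem}[{\cite[Theorems 5.7, 6.1 and 6.3]{MS}}]\label{th:MS}
Consider one of the problems \eqref{eq:pde}, and let $A,a_0>0$. For each $\eps$ there are an encoder consisting of $\mathcal O(L^d)$ point evaluations and a ReLU operator network $N^*$ such that $\|S(a)-N^*(a)\|_Y\le\eps$ for all $a\in\Hol(\Omega;A)$ with $\el(a)\ge a_0$. As $\eps\to0$, its branch network has size $\mathcal O(L^{3d+2}\log^2L)$ and depth $\mathcal O(L\log L)$.
\end{theorem}

\subsection{Training}
Given labels $u_1,\dots,u_m\in Y$, the training error is
\[ \mathcal L(N)=\Big(\frac1m\sum_{i=1}^m\|N(a_i)-u_i\|^2\Big)^{1/2}. \]

\begin{definition}\label{def:fit}
A network $N\in\cN$ is an \emph{$\eps$-fit} of a map $S:\cT\to Y$ if
\begin{enumerate}
\item[(a)] some $N^*\in\cN$ satisfies $\sup_\cT\|S-N^*\|\le\eps$, and
\item[(b)] $\mathcal L(N)\le3\eps$ for some labels with $\|u_i-S(a_i)\|\le\eps$ for all $i$.
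\end{enumerate}
\end{definition}

Under (a), such labels give $\mathcal L(N^*)\le2\eps$. Every network that minimizes $\mathcal L$ to within $\eps$ is therefore an $\eps$-fit. The minimization may be over $\cN$ or over any subclass containing $N^*$. We call such networks \emph{near-minimizers}. The network $N^*$ need not be known.

Let $N$ be an $\eps$-fit and $(e_l)$ an orthonormal basis of $Y$. We shall use the quantities
\begin{equation}\label{eq:sigma}
\Delta_l=\langle N-N^*,e_l\rangle,\qquad\sigma_l^2=\frac1m\sum_{i=1}^m\Delta_l(a_i)^2,\qquad\text{which satisfy}\quad\sum_l\sigma_l^2\le25\eps^2.
\end{equation}

\subsection{Uniform comparison of frequencies and probabilities}
Consider all functions $F(v)=w\cdot\mathrm R(\Phi)(v+h)$ on $\R^n$, where $w$ and $h$ are arbitrary vectors and $\Phi$ has size at most $M$ and depth at most $\ell$. Let $\cW$ be the family of sets $\{|F-F'|>\tau\}$, where $F,F'$ are two such functions and $\tau\ge0$. The next lemma follows from standard arguments, which we give in Appendix \ref{app:vc}.

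\begin{lemma}\label{lem:vc}
There is a universal constant $C_0$ such that the following holds for either activation. Let $P$ be a probability measure on $\R^n$, and let $P_m$ be the empirical measure of $m$ independent samples from $P$. Let $\delta,\alpha\in(0,1)$ and
\[ m\delta\ge C_0\big(M\ell\log(mM)+\log(2/\alpha)\big). \]
Then, with probability at least $1-\alpha$,
\[ P(W)\le2P_m(W)+\delta\quad\text{and}\quad P_m(W)\le2P(W)+\delta\qquad\text{for all }W\in\cW. \]
\end{lemma}

\section{Random curves and polynomial extrapolation}\label{sec:curves}
We work in the setting of Section \ref{sec:abstract} and fix $\theta\in(0,1-p)$. Choose $B>1$ so large that
\begin{equation}\label{eq:B}
r:=B^{-p}\le\frac12,\qquad R:=B^{1-p}\ge2,\qquad\theta':=1-p-\frac{\log(2e)}{\log B}>\theta.
\end{equation}

\subsection{Curves through a prescribed input}
Choose $J\ge1$, and then $\kappa\in(0,1]$, such that $b_j<1$ for $j>J$ and
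\begin{equation}\label{eq:J}
4R\sum_{j>J}b_j^p\le\frac\rho4,\qquad4\kappa R\sum_{j\le J}b_j\le\frac\rho4.
\end{equation}
Define the polynomials
\[ q_j(t)=\begin{cases}1-\kappa(1-t),&j\le J,\\ t^{n_j},\quad n_j=\lceil\log_B(1/b_j)\rceil,&j>J.\end{cases} \]
For $a\in\cD$ and $a'\in K$, set
\begin{equation}\label{eq:curve}
\gamma_{a,a'}(t)=\sum_{j\ge1}\Big(q_j(t)\,y_j(a)+\big(1-q_j(t)\big)\,y_j(a')\Big)\psi_j.
\end{equation}
For small $t$, the dominant modes of $\gamma_{a,a'}(t)$ are close to those of $a$, and the weak modes are close to those of $a'$.

\begin{lemma}\label{lem:curve}
There is a constant $\Gamma\ge1$ such that the following holds for every $a\in\cD$.
\begin{enumerate}
\item[(i)] For each $a'\in K$, the curve $\gamma=\gamma_{a,a'}$ is continuous on the disc $|t|\le R$ and holomorphic in its interior. It satisfies $\gamma(1)=a$ and $\|\gamma(t)-a\|\le\rho/2$ on this disc, and $\gamma(t)\in\cT$ for $t\in[0,1]$.
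\item[(ii)] For all $t\in[0,r]$ and all Borel sets $W\subset\cT$,
\[ \mu\{a':\gamma_{a,a'}(t)\in W\}\le\Gamma\mu(W). \]
\end{enumerate}
\end{lemma}

\begin{proof}
The choice of $n_j$ gives
\begin{equation}\label{eq:nj}
r^{n_j}\le\min(1/2,b_j^p),\qquad R^{n_j}\le R\,b_j^{p-1}\qquad(j>J).
\end{equation}
We have $\gamma(t)-a=\sum_j(1-q_j(t))(y_j(a')-y_j(a))\psi_j$. For $|t|\le R$, the $j$th term has norm at most $4\kappa Rb_j$ if $j\le J$, and at most $4Rb_j^p$ if $j>J$. So the series converges uniformly, and \eqref{eq:J} bounds its norm by $\rho/2$. It vanishes at $t=1$. For $t\in[0,1]$ we have $q_j(t)\in[0,1]$. Then $\gamma(t)$ lies in $K$, and hence in $\cT$. This proves (i).

For (ii), fix $t\in[0,r]$, write $q_j=q_j(t)$, and first let $a'$ have law $\nu$. The coordinates of $\gamma_{a,a'}(t)$ are then independent. The $j$th coordinate has density $f_j(y)/(1-q_j)$ at the point $z=q_jy_j(a)+(1-q_j)y$, for $y\in[-1,1]$, and density zero elsewhere. Since $|z-y|\le2q_j$, this density is at most $\Gamma_jf_j(z)$, where
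\[ \Gamma_j=(1-q_j)^{-1}e^{2\lambda_jq_j}\ge1. \]
For $j\le J$ we have $1-q_j\ge\kappa/2$. For $j>J$ we use \eqref{eq:nj} and the bound $(1-q)^{-1}\le e^{2q}$ on $[0,1/2]$. This gives
\[ \prod_j\Gamma_j\le\Gamma:=\Big(\frac2\kappa\Big)^J\exp\Big(2\sum_{j\le J}\lambda_j+2\sum_{j>J}(1+\lambda_j)b_j^p\Big), \]
which is finite by \eqref{eq:sum}. The law of $\gamma_{a,a'}(t)$ is thus bounded by $\Gamma\nu$ on sets that depend on finitely many coordinates. By the monotone class theorem, the same holds on all Borel sets. Finally, for $W\subset\cT$,
\[ \mu\{a':\gamma_{a,a'}(t)\in W\}\le\frac{\nu\{a':\gamma_{a,a'}(t)\in W\}}{\nu(\cT)}\le\Gamma\frac{\nu(W)}{\nu(\cT)}=\Gamma\mu(W).\qedhere \]
\end{proof}

\subsection{Extrapolation}
We extrapolate from $[0,r]$ to $t=1$. As in \cite{DT}, the degree is chosen to balance truncation against the amplification of errors. Set
\[ D=\lceil\log_B(1/\eps)\rceil,\qquad t_k=\frac{rk}D,\qquad w_k=\prod_{k'\ne k}\frac{1-t_{k'}}{t_k-t_{k'}}\qquad(0\le k,k'\le D). \]
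For any map $N$ from $\cT$ to a vector space, define
\begin{equation}\label{eq:T}
T_{a,a'}N=\sum_{k=0}^Dw_k\,N\big(\gamma_{a,a'}(t_k)\big).
\end{equation}

\begin{lemma}\label{lem:extrap}
The sum $\Lambda=\sum_k|w_k|$ satisfies $\Lambda\eps\le C\eps^{\theta'}$. Moreover,
\[ \|T_{a,a'}S-S(a)\|\le2C_S\,\eps^{\theta'}\qquad\text{for all }S\in\cH,\ a\in\cD,\ a'\in K. \]
\end{lemma}

\begin{proof}
We have $|w_k|\le(D/r)^D/(k!\,(D-k)!)$, so $\Lambda\le(2D/r)^D/D!\le(2e/r)^D$. Since $D\le1+\log_B(1/\eps)$, it follows that $\Lambda\eps\le2eB^p\eps^{\theta'}$.

Let $F$ be the composition of the holomorphic extension of $S$ near $a$ with $\gamma_{a,a'}$. By Lemma \ref{lem:curve}(i), $F$ is continuous on $|t|\le R$, holomorphic in the interior, and bounded by $C_S$. With $\omega(t)=\prod_k(t-t_k)$, Hermite's formula reads
\[ F(1)-\sum_kw_kF(t_k)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{\omega(1)F(z)}{\omega(z)(z-1)}\,dz. \]
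Here $|\omega(1)|\le1$, $|\omega(z)|\ge(R/2)^{D+1}$ and $R/(R-1)\le2$. The norm of the right-hand side is at most $2C_S(2/R)^D\le2C_S\eps^{\theta'}$.
\end{proof}

The two lemmas reduce accuracy at every input to accuracy at most inputs. No assumption on the form of the surrogate is needed.

\begin{proposition}\label{prop:reduction}
Let $S\in\cH$, and let $N:\cT\to Y$ be a Borel map with
\[ \mu\{\|N-S\|>\eps\}\le\frac1{4\Gamma(D+1)}. \]
Then, for every $a\in\cD$, the bound $\|T_{a,a'}N-S(a)\|\le C\eps^\theta$ holds with probability at least $3/4$ over $a'\sim\mu$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:curve}(ii), with probability at least $3/4$ we have $\|N-S\|\le\eps$ at all $D+1$ points in \eqref{eq:T}. In that case the error is at most $\Lambda\eps+2C_S\eps^{\theta'}$.
\end{proof}

\begin{remark}
If the hypothesis of Proposition \ref{prop:reduction} fails, then $\mathcal O(L\log(2/\alpha))$ fresh examples reveal an error larger than $\eps$ with probability at least $1-\alpha$. The proposition can thus be applied, after validation, to overparametrized networks and to other architectures.
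\end{remark}

\section{Sampling rates}\label{sec:rates}
\subsection{Correction layer}
We use the training inputs themselves as the points $a'$. By the median of $m$ numbers we mean the $\lceil m/2\rceil$th smallest.

\begin{definition}\label{def:corr}
Let $N$ be an operator network, and let $e_1,\dots,e_{l_0}$ be an orthonormal basis of the span of its trunk functions. The \emph{corrected network} is
\[ N^\sharp(a)=\sum_{l=1}^{l_0}\Big(\operatorname*{median}_{1\le i\le m}\ \langle T_{a,a_i}N,e_l\rangle\Big)e_l,\qquad a\in\cD. \]
\end{definition}

Besides $N$ and the training inputs, this construction uses only $(\psi_j)$, $p$, $\theta$, $\rho$ and $\eps$.

\subsection{From expression rates to sampling rates}

\begin{theorem}\label{th:main}
Assume the setting of Section \ref{sec:abstract}, and let $0<\theta<1-p$. There is a constant $C$ with the following property. Let $\cN=\cN(\cE,M,\ell)$, with either activation. Let $\eps\in(0,1/e]$ and $\alpha\in(0,1)$, and suppose that
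\begin{equation}\label{eq:m}
m\ge C\,|\log\eps|\,\big(M\ell\log m+\log(2/\alpha)\big).
\end{equation}
Then, with probability at least $1-\alpha$ over $a_1,\dots,a_m$,
\[ \sup_{a\in\cD}\|S(a)-N^\sharp(a)\|\le C\eps^\theta \]
simultaneously for all $S\in\cH$ and all $\eps$-fits $N\in\cN$ of $S$.
\end{theorem}

\begin{proof}
\textbf{Choice of the event.} Set
\[ \delta=\frac1{4(6\Gamma+1)(D+1)},\qquad\text{so that }\delta^{-1}\le CL. \]
By \eqref{eq:curve} and the linearity of $\cE$,
\begin{equation}\label{eq:split}
\cE\gamma_{a,a'}(t_k)=Z_k(a')+h_k(a),\qquad Z_k(a')=\cE\sum_j\big(1-q_j(t_k)\big)y_j(a')\psi_j,
\end{equation}
where $h_k(a)$ does not depend on $a'$. Apply Lemma \ref{lem:vc}, with failure probability $\alpha/(D+2)$, to the sample $(\cE a_i)_i$ and to each of the samples $(Z_k(a_i))_i$, $0\le k\le D$. For large $C$, condition \eqref{eq:m} implies $m\ge\max(M,D+2)$, and hence also the hypothesis of that lemma. We work on the event that all $D+2$ conclusions hold. It has probability at least $1-\alpha$ and does not depend on $S$, $N$ or $a$.

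\medskip\noindent\textbf{Most curves avoid the exceptional set.} Let $N$ be an $\eps$-fit of $S\in\cH$, and let $a\in\cD$. Extend the basis in Definition \ref{def:corr} to an orthonormal basis $(e_l)$ of $Y$. Then
\[ \langle N^\sharp(a),e_l\rangle=\operatorname*{median}_i\ \langle T_{a,a_i}N,e_l\rangle\qquad\text{for every }l, \]
since both sides vanish for $l>l_0$. With the notation \eqref{eq:sigma}, set
\[ W_l=\{a'\in\cT:|\Delta_l(a')|>\sigma_l/\sqrt\delta\}. \]
This is the preimage in $\cT$, under $\cE$, of a member of $\cW$. By Chebyshev's inequality, it contains at most a fraction $\delta$ of the training inputs. Hence $\mu(W_l)\le3\delta$, and Lemma \ref{lem:curve}(ii) gives
\[ \mu\{a':\gamma_{a,a'}(t_k)\in W_l\}\le3\Gamma\delta\qquad(0\le k\le D). \]
The family $\cW$ is invariant under translations. By \eqref{eq:split}, the set on the left is therefore the preimage under $Z_k$ of a member of $\cW$. So it contains at most a fraction $(6\Gamma+1)\delta$ of the training inputs. Summing over $k$, we find a set $I_l$ of at least $3m/4$ indices $i$ for which none of the points $\gamma_{a,a_i}(t_k)$ lies in $W_l$. Consequently,
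\begin{equation}\label{eq:good}
|T_{a,a_i}\Delta_l|\le\Lambda\sigma_l/\sqrt\delta\qquad(i\in I_l).
\end{equation}

\medskip\noindent\textbf{Error estimate.} Set $z_i=T_{a,a_i}N^*-S(a)$. All points in \eqref{eq:T} lie in $\cT$, so Lemma \ref{lem:extrap} gives
\[ \|z_i\|\le\Lambda\eps+2C_S\eps^{\theta'}\le C\eps^{\theta'}\qquad\text{for all }i. \]
Let $\zeta_l=|\langle N^\sharp(a)-S(a),e_l\rangle|$. By the definition of the median, at least $m/2$ indices satisfy
\[ \zeta_l\le|\langle T_{a,a_i}N-S(a),e_l\rangle|\le|T_{a,a_i}\Delta_l|+|\langle z_i,e_l\rangle|. \]
At least $m/4$ of them lie in $I_l$. Choosing among these the one with the smallest $|\langle z_i,e_l\rangle|$ and using \eqref{eq:good}, we obtain
\[ \zeta_l\le\frac{\Lambda\sigma_l}{\sqrt\delta}+\Big(\frac4m\sum_{i=1}^m\langle z_i,e_l\rangle^2\Big)^{1/2}. \]
We take the Euclidean norm over $l$ and use \eqref{eq:sigma}:
\[ \|N^\sharp(a)-S(a)\|\le\frac{5\Lambda\eps}{\sqrt\delta}+2\max_i\|z_i\|\le C\sqrt L\,\eps^{\theta'}\le C\eps^\theta.\qedhere \]
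\end{proof}

\begin{corollary}\label{cor:alg}
Let $S\in\cH$ and $s>0$. Suppose that, for all large $M$, some network in a class $\cN(\cE_M,M,\ell_M)$ with $\ell_M=M^{o(1)}$ approximates $S$ on $\cT$ with uniform error at most $CM^{-s}$. Let $0<s'<(1-p)s$. Then $M$, $\eps$ and $\theta$ can be chosen so that, for large $m$ and labels accurate to $\eps$, all corrected near-minimizers have error $\mathcal O(m^{-s'})$ uniformly on $\cD$, with probability at least $1-1/m$.
\end{corollary}

\begin{proof}
Choose $\theta<1-p$ and $\eta\in(0,1)$ with $(1-\eta)\theta s\ge s'$. Apply Theorem \ref{th:main} with $M=\lfloor m^{1-\eta}\rfloor$, $\eps=CM^{-s}$ and $\alpha=1/m$.
\end{proof}

For an expression rate $s$ arbitrarily close to $1/p-1$, as obtained for the maps considered in \cite{SZ}, the sampling rate exceeds the Monte Carlo rate whenever $p<1/2$.

\subsection{Exponential rates for elliptic problems}

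\begin{theorem}\label{th:exp}
Consider one of the problems \eqref{eq:pde}, with $\mu$ as in Section \ref{sec:elliptic}, and let $\theta\in(0,1)$. There are $m_0,C$ such that the following holds for $m\ge m_0$. Set
\[ L=m^{1/(3d+5)},\qquad\eps=e^{-L},\qquad M=\lceil L^{3d+9/4}\rceil,\qquad\ell=\lceil L^{5/4}\rceil. \]
Let $\cN=\cN(\cE,M,\ell)$ with ReLU activation, where $\cE$ is the encoder given by Theorem \ref{th:MS} for accuracy $\eps$ on $\cT$. With probability at least $1-e^{-\sqrt m}$, for all labels with $\|u_i-S(a_i)\|_Y\le\eps$, every near-minimizer $N\in\cN$ yields a ReLU operator network $\widehat N$ such that
\begin{enumerate}
\item[(i)] $\widehat N$ is given explicitly in terms of $N$ and $a_1,\dots,a_m$, and has the same trunk functions as $N$;
\item[(ii)] $\widehat N$ uses $\mathcal O(L^d)$ point evaluations, and its branch network has size at most $m^C$;
\item[(iii)] the error satisfies
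\[ \sup_{a\in\Dell}\|S(a)-\widehat N(a)\|_{H^1(Q)}\le C\exp\big(-\theta\,m^{1/(3d+5)}\big). \]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Error estimate.} Choose $p<1-\theta$. For large $m$, the class $\cN$ contains the network of Theorem \ref{th:MS}, so near-minimizers are $\eps$-fits. Condition \eqref{eq:m} holds with $\alpha=e^{-\sqrt m}$, because
\[ LM\ell\log m=\mathcal O(L^{3d+9/2}\log m)=o(m),\qquad L\sqrt m=o(m). \]
Theorem \ref{th:main} gives $\sup_\cD\|S-N^\sharp\|\le C\eps^\theta$, with $\cD$ from \eqref{eq:sets}.

It remains to replace the coordinates $y_j(a)$ by quantities computed from point values. For $a\in\Dell$, compute its trigonometric interpolant on a uniform grid of $(2q+1)^d$ points. Expand the interpolant in the functions \eqref{eq:cube} and clip each coordinate to $[-1,1]$. Call the result $\tilde a\in K$. Clipping does not increase the error in any coordinate, because $|y_j(a)|\le1$. The aliasing and truncation errors are $\mathcal O(e^{-cq})$. Thus some $q=\mathcal O(L)$ gives $\|a-\tilde a\|_X\le\eps$, and then $\tilde a\in\cD$ for large $m$. Define $\widehat N(a)=N^\sharp(\tilde a)$. Item (iii) follows from the Lipschitz continuity of $S$.

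\medskip\noindent\textbf{Size bounds.} The coordinates of $\tilde a$ are computed from the point values by a ReLU network with one hidden layer. Each vector $\cE\gamma_{\tilde a,a_i}(t_k)$ is an affine function of them. We feed these vectors to $m(D+1)$ copies of the branch network of $N$. The sums \eqref{eq:T} and the changes between the trunk functions and the basis $(e_l)$ are linear maps. After discarding outputs that vanish identically, there are at most $M$ trunk functions. Each median is computed by a sorting network with $\mathcal O(m^2)$ minima and maxima, which ReLU networks represent exactly. All dimensions involved are polynomial in $m$, which proves (i) and (ii).
\end{proof}

\begin{remark}
Larger classes only change the exponent. If $M$ and $\ell$ are increased to at most $L^\varkappa$, the same proof applies with $L=m^{1/(2\varkappa+2)}$. This includes fully connected branch networks whose width and depth are sufficiently large powers of $L$.
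\end{remark}

\section{Generalization to networks without correction}\label{sec:square}
A branch network of depth $\ell$ with square activation is a polynomial of degree at most $2^{\ell-1}$. We can then extrapolate in the proof rather than in the network. This is related to the use of random points as test sets for arithmetic circuits \cite{HS,FS}. Here we need a loss that is subexponential in the degree and independent of the number of variables. We obtain it by giving the inputs a random amplitude.

\subsection{Definition of the problem}\label{sec:gauss}
Let $X$ be a separable Banach space, and let $G$ be a centered Gaussian element of $X$ with Cameron--Martin space $H$. Let $\cD$ be a nonempty bounded subset of $H$. Let $\cT\subset X$ be a Borel set that contains all points at $X$-distance less than $\rho$ from $\cD$. In this section, $\mu$ is the law of $tG$ conditioned on $tG\in\cT$, where $t$ is uniform on $[0,1]$ and independent of $G$.

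We recall two facts from \cite{Bog}. First, $\pi_0:=\Prob(\|G\|_X<\rho)>0$. Second, for $h\in H$, the law of $h+G$ is equivalent to that of $G$, and its density has second moment $\exp(\|h\|_H^2)$. In particular, the conditioning event has positive probability.

\begin{lemma}\label{lem:remez}
For every $\eta>0$ there is $\delta_0\in(0,1)$ with the following property. If $F$ is a continuous real polynomial of degree at most $D$ on $X$, and $\mu\{|F|>\tau\}\le\delta_0$ for some $\tau\ge0$, then $\sup_\cD|F|\le e^{\eta D}\tau$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ with $(1+\sqrt s)/(1-\sqrt s)\le e^\eta$. Set $A=\sup_\cD\|a\|_H$ and $W=\cT\cap\{|F|>\tau\}$. By the definition of $\mu$,
\[ \int_0^1\Prob(tG\in W)\,dt\le\delta_0. \]
Fix $a\in\cD$. For $t\ge s/2$, the Cauchy--Schwarz inequality and the second fact above, with $h=a/t$, give
\[ \Prob(a+tG\in W)\le e^{2A^2/s^2}\,\Prob(tG\in W)^{1/2}. \]
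The expected measure of $\{t\in[s/2,1]:a+tG\in W\}$ is therefore at most $e^{2A^2/s^2}\sqrt{\delta_0}$. Choose $\delta_0$ so that this is at most $\pi_0s/2$. Then there is $g\in X$ with $\|g\|_X<\rho$ for which the corresponding set of $t$ has measure at most $s/2$.

The segment $a+tg$, $0\le t\le1$, lies in $\cT$. Hence $|F(a+tg)|\le\tau$ on a subset of $[0,1]$ of measure at least $1-s$. The Remez inequality \cite[Section 5.1]{BE} bounds a polynomial of degree at most $D$ with this property by
\[ \tau\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^D \]
on all of $[0,1]$. Take $t=0$.
\end{proof}

\subsection{Operator network approximation}

\begin{proposition}\label{prop:sq}
In the setting of Section \ref{sec:gauss}, for every $\eta>0$ there is $C$ with the following property. Let $\cN=\cN(\cE,M,\ell)$ with square activation, let $\alpha\in(0,1)$, and let $m\ge C(M\ell\log m+\log(2/\alpha))$. With probability at least $1-\alpha$, every $\eps$-fit $N\in\cN$ of every map $S:\cT\to Y$ satisfies
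\[ \sup_{a\in\cD}\|S(a)-N(a)\|\le C\exp(\eta\,2^{\ell-1})\,\eps. \]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:vc} to $(\cE a_i)_i$ with $\delta=\delta_0/3$. As in the proof of Theorem \ref{th:main}, we have $\mu\{|\Delta_l|>\sigma_l/\sqrt\delta\}\le3\delta=\delta_0$ for all $l$. Each $\Delta_l$ is a polynomial of degree at most $D=2^{\ell-1}$. By Lemma \ref{lem:remez}, $|\Delta_l|\le e^{\eta D}\sigma_l/\sqrt\delta$ on $\cD$. By \eqref{eq:sigma}, $\|N-N^*\|\le5e^{\eta D}\eps/\sqrt\delta$ on $\cD$. Since $\|N^*-S\|\le\eps$, the claim follows.
\end{proof}

We apply this to the diffusion problem, the first equation in \eqref{eq:pde}. Choose $\beta>0$ such that the Fourier coefficients of $a\in\Dell$ are uniformly $\mathcal O(e^{-3\beta|k|})$. Let $X$ be the space of real functions for which $\|a\|_X=\sum_ke^{\beta|k|}|\hat a_k|$ is finite. Let
\[ G=\sum_ke^{-2\beta|k|}\big(g_k\cos(2\pi k\cdot x)+g_k'\sin(2\pi k\cdot x)\big), \]
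where $k$ is taken up to sign and the $g_k,g_k'$ are independent standard normal variables. Then $\cD=\Dell$ is bounded in $H$. We set
\begin{equation}\label{eq:Tg}
\cT=\{a\in X:\|a\|_X\le A_1,\ a\ge\amin/2\},\qquad A_1=1+\sup_{\Dell}\|a\|_X,
\end{equation}
and $\rho=\min(1,\amin/2)$. The following expression rate is proved in Appendix \ref{app:sq}.

\begin{lemma}\label{lem:sqnet}
There are $c_1,C_1>0$ such that, for every $D=2^k$ with $k\ge1$, some operator network with square activation approximates $S$ on the set \eqref{eq:Tg} with uniform $H^1$ error at most $C_1e^{-c_1D}$. Its encoder samples on a uniform grid of $(2D+1)^d$ points. Its branch network has $k$ hidden layers, and all its layers have width at most $C_1D^{3d}$.
\end{lemma}

\begin{theorem}\label{th:sqexp}
Consider the diffusion problem, with $\mu$ defined by $G$ and \eqref{eq:Tg}. There are $c,C,m_0>0$ such that the following holds for $m\ge m_0$. Let $D=2^k$ be the largest power of two not exceeding $m^{1/(6d+1)}$, and let $\eps=C_1e^{-c_1D}$. Consider all operator networks with the encoder of Lemma \ref{lem:sqnet}, arbitrary trunk functions, and a fully connected branch network with square activation, $k$ hidden layers, and hidden and output width $\lceil C_1D^{3d}\rceil$. With probability at least $1-e^{-\sqrt m}$, for all labels accurate to $\eps$, every near-minimizer $N$ in this class satisfies
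\[ \sup_{a\in\Dell}\|S(a)-N(a)\|_{H^1(Q)}\le C\exp\big(-c\,m^{1/(6d+1)}\big). \]
\end{theorem}

\begin{proof}
The class contains the network of Lemma \ref{lem:sqnet}. It is contained in $\cN(\cE,M,k+1)$ for some $M\le CkD^{6d}$, and $M(k+1)\log m=o(m)$. Proposition \ref{prop:sq} with $\eta=c_1/2$ and $\alpha=e^{-\sqrt m}$ bounds the error by $Ce^{-c_1D/2}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Linear methods}\label{sec:linear}
Let $K$ be the scalar Fourier cube given by \eqref{eq:cube}, with $b_0$ so small that $\|a\|_\infty\le1/4$ on $K$. Take $\cD=\cT=K$ and uniformly distributed coordinates. For an unknown background $a_0\in K$, let $S_{a_0}(a)$ be the solution of
\[ -\Delta u+(1+a_0+a)u=1\qquad\text{in }\Omega. \]
These operators belong to a common class $\cH$. They are approximated by the reaction-diffusion network of Theorem \ref{th:MS}, with $\mathbf A$ fixed to the identity and $1+a_0$ absorbed into the biases of the first layer. By the proof of Theorem \ref{th:exp}, corrected ReLU networks therefore learn all of them from one random set of $m$ inputs, with uniform error $\mathcal O(\exp(-cm^{1/(3d+5)}))$.

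Ridge regression with a fixed scalar kernel, least squares in a fixed space of features, and sparse-grid interpolation all give predictions of the form $u_0(a)+\sum_iw_i(a)u_i$. Here $u_0$ and the $w_i$ do not depend on the labels. No such method converges exponentially.

\begin{theorem}\label{th:linear}
Let $d\ge2$. There is $C$ such that, for all $m\ge2$, all $a_1,\dots,a_m\in K$, and all maps $w_i:K\to\R$ and $u_0:K\to L^2(Q)$,
\[ \sup_{a_0,a\in K}\Big\|S_{a_0}(a)-u_0(a)-\sum_{i=1}^mw_i(a)S_{a_0}(a_i)\Big\|_{L^2(Q)}\ge\exp(-C\log^3m). \]
\end{theorem}

\begin{proof}
We bound from below the singular values of a matrix of partial derivatives, in the spirit of the rank method of \cite{NW}.

\medskip\noindent\textbf{Derivatives.} Let $R_a=(1-\Delta+a)^{-1}$ and $F(a)=\int_QR_a1$, so that $\int_QS_{a_0}(a)=F(a+a_0)$. For $\|a\|_\infty\le1/2$, the operator $R_a$ has norm at most $2$ on $L^2$. Moreover,
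\[ F^{(j)}(a)[v_1,\dots,v_j]=(-1)^j\sum_\omega\int_QR_av_{\omega(j)}R_a\cdots v_{\omega(1)}R_a1, \]
where $\omega$ runs over all permutations. Hence $\|F^{(j)}(a)\|\le j!\,2^{j+1}$ with respect to the supremum norm. Set $\chi_\xi=e^{2\pi\mathrm i\xi\cdot x}$ and $g(\xi)=(1+4\pi^2|\xi|^2)^{-1}$. Then
\begin{equation}\label{eq:deriv}
F^{(2k)}(0)[\chi_{\xi_1},\dots,\chi_{\xi_{2k}}]=\mathbf 1_{\{\xi_1+\dots+\xi_{2k}=0\}}\sum_\omega\prod_{j=1}^{2k}g(\xi_{\omega(1)}+\dots+\xi_{\omega(j)}).
\end{equation}
All terms are nonnegative.

\medskip\noindent\textbf{A diagonally dominant matrix.} Let $k$ be large, and let $\Xi=\{1,\dots,k^2\}^2\times\{0\}^{d-2}$. For $\xi,\xi'\in\Xi^k$, let $A(\xi,\xi')$ be the value of \eqref{eq:deriv} at the frequencies $\xi_1,\dots,\xi_k,-\xi_1',\dots,-\xi_k'$. The ordering $\xi_1,-\xi_1,\xi_2,-\xi_2,\dots$ shows that
\[ A(\xi,\xi)\ge\prod_{j=1}^kg(\xi_j)\ge(80k^4)^{-k}=:\tau_k. \]
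Now let $\xi,\xi'$ be independent and uniformly distributed on $\Xi^k$. The sum of $g$ over any translate of $\pm\Xi$ in $\Z^2\times\{0\}^{d-2}$ is at most $C\log k$. Each successive factor of a product in \eqref{eq:deriv} involves one new independent frequency. Its conditional expectation, given the preceding frequencies, is therefore at most $Ck^{-4}\log k$. It follows that
\[ \mathbb EA(\xi,\xi')\le(2k)!\,(Ck^{-4}\log k)^{2k}\le\tau_k\,(Ck^{-2}\log^2k)^k. \]
Choose $2^k$ elements of $\Xi^k$ independently, and form the associated $2^k\times2^k$ matrix $A$. For large $k$, the expected sum of its off-diagonal entries is at most $\tau_k/2$. Fix a choice for which the sum is at most $\tau_k/2$. The smallest singular value of $A$ is then at least $\tau_k/2$.

\medskip\noindent\textbf{Difference quotients.} Let $h=e^{-C_2k^2}$, with $C_2$ so large that $kh\le b_0e^{-\beta\sqrt2k^2}$. Write $\partial_v\phi(a)=(\phi(a+hv)-\phi(a))/h$, and define
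\[ \Theta_\xi^\pm\phi=\Big[\prod_{j=1}^k\big(\partial_{\operatorname{Re}\chi_{\xi_j}}\pm\mathrm i\,\partial_{\operatorname{Im}\chi_{\xi_j}}\big)\phi\Big](0). \]
These functionals use only values of $\phi$ on $K$, and $|\Theta^\pm_\xi\phi|\le(4/h)^k\sup_K|\phi|$. Apply $\Theta^+_\xi$ in the variable $a$ and $\Theta^-_{\xi'}$ in the variable $a_0$ to $F(a+a_0)$. The result is a combination of $4^k$ real difference quotients. Each is an average of the corresponding derivative over points within distance $2kh$ of zero. So the result differs from $A(\xi,\xi')$ by at most
\[ 4^k\cdot2kh\cdot(2k+1)!\,2^{2k+2}\le2^{-k}\tau_k/4 \]
for large $k$.

Let $E$ be the supremum in the statement. The function $\int_Qu_0(a)+\sum_iw_i(a)F(a_i+a_0)$ differs from $F(a+a_0)$ by at most $E$ on $K\times K$. Applying the same functionals to it gives a matrix of rank at most $m+1$. The entries of this matrix differ from those of $A$ by at most $(4/h)^{2k}E+2^{-k}\tau_k/4$. If $2^k>m+1$, it is singular, and so
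\[ 2^k(4/h)^{2k}E+\tau_k/4\ge\tau_k/2. \]
Hence $E\ge e^{-Ck^3}$. The smallest admissible $k$ is $\mathcal O(\log m)$.
\end{proof}

\subsection{Necessity of the hypotheses}
Neither holomorphy nor an expression rate gives exponential convergence on its own.

\begin{remark}[Holomorphy alone]\label{rem:hol}
Let $K$ be as in Section \ref{sec:linear}, for any $d\ge1$, and let $n=\lceil\log_2(m+1)\rceil$. The multi-affine polynomials in $y_1,\dots,y_n$ form a space of dimension $2^n>m$. So one of them vanishes at any $m$ given inputs and has supremum $1$ on $K$. Its coefficients are bounded by $1$. On the complex $\rho$-neighborhood of $K$ it is therefore bounded by $\prod_{j\le n}(2+2\rho/b_j)\le\exp(Cn^{1+1/d})$. After normalization, it and its negative belong to $\cH$ and produce the same data. Thus no method, linear or not, has worst-case error below $\exp(-C(\log m)^{1+1/d})$ over $\cH$.
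\end{remark}

\begin{remark}[Expression rate alone]\label{rem:relu}
Suppose that the first component of $\cE a$ covers a nondegenerate interval as $a$ ranges over $\cD$. Any $m$ inputs leave a gap of length at least $c/m$ in this interval. Three ReLU neurons with bounded weights realize a hat function of height $c/m$ supported in the gap, and no method can distinguish it from zero. Adding it to a trained network costs $\mathcal O(\ell)$ weights and leaves the training error unchanged. In particular, Theorem \ref{th:exp} fails if $\widehat N$ is replaced by $N$.
\end{remark}

Finally, the loss in the exponent in Theorem \ref{th:main} has the right order.

\begin{proposition}\label{prop:sharp}
Let $X=C(\Omega)$, $Y=\R$ and $s>1$. Let $\psi_j$ be $j^{-s}$ times the $j$th real trigonometric monomial. Take $\cD=\cT=K$ and uniformly distributed coordinates. Then Theorem \ref{th:main} holds for every $\theta<1-1/s$. Its conclusion fails for every $\theta>1-1/(2s+1)$, even if $N^\sharp$ is replaced by an arbitrary function of the training data.
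\end{proposition}

\begin{proof}
Condition \eqref{eq:sum} holds for all $p>1/s$, which gives the first claim. For the second, let $S_n(a)=cn^{-s-1}\sum_{j\le n}y_j(a)$. Since $|y_j(a)|\le2j^s\|a\|_\infty$, we have $\pm S_n\in\cH$ for a small fixed $c$. Both maps are networks of size $n$ and depth one for the encoder $(y_1,\dots,y_n)$.

Take $m=n^2$, $\alpha=1/2$ and $\eps=cn^{-s-1/2}\log n$. Then \eqref{eq:m} holds for large $n$, whatever the constant. By Hoeffding's inequality, $\max_i|S_n(a_i)|\le\eps$ with probability tending to one. In that case the zero labels and the zero network satisfy Definition \ref{def:fit} for both $S_n$ and $-S_n$. For one of the two, any reconstruction has error at least $\sup_K|S_n|=cn^{-s}$. This is not $\mathcal O(\eps^\theta)$ if $\theta(s+1/2)>s$.
\end{proof}

\section{Conclusions}\label{sec:conc}
For holomorphic operators and the input distributions of Section \ref{sec:abstract}, a uniform expression rate for operator networks yields a uniform sampling rate for least-squares training followed by correction. For elliptic PDEs with analytic, periodic data, this gives exponential convergence in a power of the number of examples. Linear methods cannot achieve this on the family of Section \ref{sec:linear}. Theorem \ref{th:main} does not use the equation. It therefore applies to any nonlinear or inverse problem for which holomorphy and an expression rate are available on such inputs.

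The results have limitations. They assume that a near-minimizer has been found, and say nothing about the cost of finding one. The labels must be as accurate as the intended fit. The constant $\Gamma$ grows exponentially with the number $J$ of dominant modes, so the bounds are asymptotic. We do not claim that the exponents $1/(3d+5)$ and $1/(6d+1)$ are optimal. The best value of $\theta$ in Proposition \ref{prop:sharp} also remains open.

\appendix
\section{Proof of Lemma \ref{lem:vc}}\label{app:vc}
Let $\Pi(m)$ be the largest number of subsets that $\cW$ cuts out of $m$ points. Following \cite{GJ,BMM}, we first show that
\begin{equation}\label{eq:growth}
\log\Pi(m)\le CM\ell\log(mM).
\end{equation}
We use Warren's theorem in the form given in \cite{GJ}: $s$ polynomials of degree at most $g\ge1$ in $k$ real variables realize at most $(Csg)^k$ sign vectors in $\{-1,0,1\}^s$.

A neuron whose incoming weights and bias all vanish has output zero and can be deleted. So we may assume that every layer has at most $M$ neurons. There are then at most $M^{CM}$ choices for the depths of two networks and the positions of their weights. For a fixed choice, a member of $\cW$ is described by at most $6M+1$ real parameters: the weights, the vectors $w$ and $h$ of both functions, and $\tau$.

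Fix $m$ points. For the square activation, membership of the points is determined by the signs of the $2m$ polynomials $\pm(F-F')-\tau$, whose degree in the parameters is at most $2^{\ell+1}$. This gives at most $(Cm2^\ell)^{6M+1}$ subsets.

For ReLU we proceed layer by layer. Once the signs of all preactivations in the earlier layers are fixed at all $m$ points, those in the next layer are given by at most $2mM$ polynomials of degree at most $\ell+2$. The same holds for the final comparisons with $\tau$. This gives at most $(CmM\ell)^{(6M+1)\ell}$ subsets. In both cases \eqref{eq:growth} follows.

Set $\delta_m=4(\log\Pi(2m)+\log(8/\alpha))/m$. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} state that, with probability at least $1-\alpha$, all $W\in\cW$ satisfy
\[ P(W)-P_m(W)\le\sqrt{\delta_mP(W)},\qquad P_m(W)-P(W)\le\sqrt{\delta_mP_m(W)}. \]
By \eqref{eq:growth}, $\delta_m\le\delta$ if $C_0$ is large. The inequality $\sqrt{xy}\le(x+y)/2$ completes the proof.\qed

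\section{Proof of Lemma \ref{lem:sqnet}}\label{app:sq}
As in \cite{MS,KPRS}, we invert a spectral Galerkin matrix by repeated squaring. We need to keep track of the exact depth.

Let $\mathbb T_D$ be the space of real trigonometric polynomials of degree at most $D$ in each variable. Let $(\cdot,\cdot)_D$ be the discrete inner product on the uniform grid of $(2D+1)^d$ points. It agrees with the $L^2$ inner product on $\mathbb T_D$. Denote interpolation by $I_D$ and Fourier truncation by $P_D$. For $a\in\cT$, let $u=S(a)$, and let $u_D\in\mathbb T_D$ be the function of mean zero with
\[ (a\nabla u_D,\nabla v)_D=(f,v)\qquad\text{for all }v\in\mathbb T_D. \]
Then
\[ (a\nabla(u_D-P_Du),\nabla v)_D=\big(a\nabla u-I_D(a\nabla P_Du),\nabla v\big). \]
Taking $v=u_D-P_Du$, we obtain
\[ \tfrac12\amin\|\nabla(u_D-P_Du)\|_{L^2}\le\|a\nabla u-I_D(a\nabla u)\|_{L^2}+A_1\|\nabla(u-P_Du)\|_{L^\infty}. \]
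By \cite[Lemma 4.1]{MS}, both $a$ and $u$ lie in a fixed class $\Hol(\Omega;A)$. Hence $\|u-u_D\|_{H^1}\le Ce^{-cD}$, uniformly on $\cT$.

As trunk functions, take a basis of the mean-zero part of $\mathbb T_D$ that is orthonormal for $(\nabla\cdot,\nabla\cdot)$. The Galerkin matrix $\mathbf G$ is linear in the samples of $a$. It is symmetric, with spectrum in $[\amin/2,A_1]$. The load vector $\mathbf f$ has norm bounded independently of $D$. Set
\[ \mathbf Z_0=\mathbf I-\mathbf G/A_1,\qquad\mathbf v_0=\mathbf f/A_1,\qquad\mathbf Z_{j+1}=\mathbf Z_j^2,\qquad\mathbf v_{j+1}=\mathbf v_j+\mathbf Z_j\mathbf v_j. \]
Then $\mathbf v_k=\sum_{i<D}\mathbf Z_0^i\mathbf v_0$, so
\[ \|\mathbf G^{-1}\mathbf f-\mathbf v_k\|_2\le C\Big(1-\frac{\amin}{2A_1}\Big)^D. \]
Each step consists of $\mathcal O(D^{3d})$ products, if we write $x=x\cdot1$ for the terms that are carried over. Since $4xy=(x+y)^2-(x-y)^2$, one hidden layer of width $\mathcal O(D^{3d})$ realizes a step exactly. The $k$ steps give the required branch network.\qed

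\end{document}
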